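# Lookahead Counterfactual Fairness with Hidden Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

People adapt to the machine learning (ML) models that evaluate them. *Lookahead counterfactual fairness* (LCF), introduced by Zuo et al. (2024), asks that the status a person reaches after adapting have the distribution it would have had in another social group. Their predictor attains perfect LCF in linear causal models when everyone responds with the same known effort $\eta$. We study how far this result extends when effort varies across people and only its distribution is known.

The answer has a sharp threshold. If $|\mathbb E\eta^{it}|$ decays at least as fast as $e^{-\pi|t|/2}$, up to a polynomial factor, then no predictor computed from the observed data satisfies LCF, even with randomization. This covers every gamma and log-normal effort, however small its variance. If the decay is slower, in a regular sense, then a randomized predictor attains perfect LCF. We also prove that perfect LCF is attainable for *every* effort distribution bounded away from zero and infinity. Finally, we give a tight lower bound on the dispersion that LCF forces on future status near the threshold.

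## 1 Introduction

ML models used in lending, hiring and education change the people they score. Counterfactual fairness (Kusner et al., 2017) compares a person's prediction with the prediction they would have received in another group, but it does not constrain what happens afterwards. Zuo et al. (2024) proposed LCF, which makes the same comparison for future status. In their model a person moves along the gradient of the predictor with a step size $\eta$ that represents effort. For linear causal models they give a quadratic predictor with perfect LCF.

That predictor has $\eta$ in its leading coefficient. Effort, however, depends on time, health and resources that a decision maker rarely observes. This does not immediately rule out LCF, which compares *distributions* of future status. A decision maker who knows the distribution of $\eta$ can use nonlinear predictors, treat the groups differently, and randomize.

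In this work we ask when these options suffice. We take the favorable case in which effort is independent of everything else, so both groups have the same effort distribution. We show that the question is equivalent to solving

$$\eta\,\Xi_0\overset{d}{=}1+\eta\,\Xi_1 \tag{1}$$

in real random variables $\Xi_0,\Xi_1$ independent of $\eta$. The paper makes three contributions.

- **A threshold.** For regular effort distributions whose transform $|\mathbb E\eta^{it}|$ decays at exponential rate $\theta$, perfect LCF is attainable exactly when $\theta<\pi/2$ (Theorems 4.2 and 5.1). Weibull effort, for instance, permits LCF if and only if its shape exceeds $1$.
- **All bounded efforts.** Perfect LCF is attainable whenever $\eta$ lies in a compact subset of $(0,\infty)$, with no further condition on its distribution (Theorem 5.2). The existence result of Zuo et al. is the case of a point mass.
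- **The cost near the threshold.** Closing a gap $\Delta$ forces the interquartile range of future status to be at least of order $|\Delta|\tan\theta$. An explicit construction attains this order (Theorem 6.1).

## 2 Related Work

The closest work is Zuo et al. (2024), whose fairness notion, causal models and gradient response we adopt. All of their constructions use one known value of $\eta$. Hu and Zhang (2022) and Tang et al. (2023) study causal fairness over repeated interactions, with different objectives. Generali Lince et al. (2026) characterize optimal counterfactually fair regression without a response.

Somerstep et al. (2024) ask when a policy can equalize outcomes across groups after agents respond, and obtain both impossibility and feasibility results. Their costs are fixed within each group, and their criteria concern groups. Hidden differences in the ability to respond are central to Frankel and Kartik (2019), who study the resulting loss of information. Zuo and Khalili (2025) use random thresholds to make decisions and response costs individually fair. None of these works addresses LCF under hidden effort.

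Equation (1) asks for a distribution that is a scale mixture of $\eta$ about two different centers. Mixtures about one center are classical (Beale and Mallows, 1959), as is the use of Mellin transforms to prove identities in distribution (see Dufresne, 2010). We know of no earlier solvability criterion for (1). Our proofs borrow two standard devices from complex analysis. One is a maximum-principle argument for the polynomial case of Levinson's log-log theorem (Levinson, 1940). The other is solving convolution equations by deforming contours, as in Ehrenpreis (1960).

## 3 Problem Formulation

### 3.1 Background: the causal model

Let $A\in\{0,1\}$ be the sensitive attribute, $X$ the features and $Y$ the status. The exogenous variables are $U=(U_X,U_Y)\in\mathbb R^d\times\mathbb R$. We assume that $X=f_X(U_X,A)$ with $f_X(\cdot,a)$ injective, that $U_Y$ is independent of $(U_X,A)$, and that

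$$Y=\tilde f\big(\mu_A(U_X)+\gamma U_Y\big).$$

Here $\tilde f:\mathbb R\to\mathbb R$ is strictly monotone, and $\mu_a$ is affine with gradient $v_a\neq0$. This form includes the linear model and both nonlinear models of Zuo et al. (Theorems 5.1, 5.3 and 5.4 there). Since $\tilde f$ does not affect equality in distribution, we take it to be the identity.

The *gap* is $\Delta(u)=\mu_1(u)-\mu_0(u)$. We assume that $\Delta(U_X)\neq0$ with positive probability. We also assume that the characteristic function of $\gamma U_Y$ is nonzero on a dense set. This holds for Gaussian noise, for bounded noise, and for $\gamma=0$.

### 3.2 Hidden effort

A predictor is $\hat Y=g_A(U,\Xi)$, where $g_a$ is differentiable in $U$ and $\Xi$ is a random seed. The individual responds by

$$U'=U+\eta\,\nabla_U g_A(U,\Xi),$$

where the effort $\eta>0$ is random. The variables $\eta$, $\Xi$ and $(U,A)$ are independent. Define the *incentive* $Z_a=(v_a,\gamma)\cdot\nabla_Ug_a(U,\Xi)$. The future status in the world $A\leftarrow a$ is then

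$$Y'_{A\leftarrow a}=\mu_a(U_X)+\gamma U_Y+\eta Z_a. \tag{2}$$

**Definition 3.1 (LCF; Zuo et al., 2024).** A predictor satisfies LCF if $Y'_{A\leftarrow0}$ and $Y'_{A\leftarrow1}$ have the same conditional distribution given $X=x,A=a$, for almost every $(x,a)$.

The conditioning fixes $U_X=u$ and leaves $U_Y$, $\Xi$ and $\eta$ random. We call a predictor *noise-blind* if its gradient does not depend on the true $U_Y$. Every rule computed from $(X,A)$ and fresh randomness is noise-blind, including rules that use a posterior sample of $U_Y$.

**Example 3.1.** Suppose $\eta$ is not constant. No predictor can make the two future statuses equal almost surely when $\Delta\ne0$, because their difference is $\Delta+\eta(Z_1-Z_0)$ and $\eta$ is independent of $Z_1-Z_0$. Equality in distribution may still be possible. If $\eta$ is symmetric about $\bar\eta$, then $Z_0=-Z_1=\Delta/(2\bar\eta)$ achieves it.

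## 4 Violation of LCF under Hidden Effort

**Definition 4.1.** The effort $\eta$ is *equalizable* if (1) has a solution $(\Xi_0,\Xi_1)$ independent of $\eta$.

**Theorem 4.1 (Reduction).** *A noise-blind predictor satisfying LCF exists if and only if $\eta$ is equalizable. Given a solution of (1), one such predictor is*

$$g_a(u,\Xi)=\Xi_a\Big(\Delta(u)\,t_a(u)-\tfrac12\,v_a^{\mathrm T}(v_1-v_0)\,t_a(u)^2\Big)+h_a(u),\qquad t_a(u)=\frac{v_a^{\mathrm T}u}{\|v_a\|^2}, \tag{3}$$

*where $u$ is the value of $U_X$ and $h_a$ is any differentiable function with $v_a^{\mathrm T}\nabla h_a=0$. A deterministic noise-blind predictor satisfying LCF exists if and only if $\eta$ is symmetric about some point.*

Write $M(s)=\mathbb E\eta^s$ for the Mellin transform of the effort. The next theorem shows that fast decay of $M$ obstructs LCF.

**Theorem 4.2 (Violation of LCF).** *Suppose that, for some integer $m\ge0$ and some $\theta\in(\pi/4,\pi/2]$,*

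$$|M(it)|\le K(1+|t|)^m e^{-\theta|t|}\qquad(t\in\mathbb R). \tag{4}$$

*Suppose a predictor satisfies LCF at an observation with $U_X=u$, and that one of the following holds for some $\ell>0$:*

- *(i) the predictor is noise-blind and $\ell=|\Delta(u)|$;*
- *(ii) the predictor is arbitrary and $\gamma U_Y$ lies in an interval of length $|\Delta(u)|-\ell$.*

*Then $\theta<\pi/2$. Moreover, the conditional distribution of $Y'$ has a density bounded by $K_1/(\ell\tan\theta)$, where $K_1$ depends only on $K$ and $m$.*

*Proof sketch.* In each world, the density of $Y'$ extends holomorphically to a sector of half-angle $\theta$ based at that world's initial status. LCF joins the two extensions. When $\theta=\pi/2$ the sectors cover the plane, and the maximum principle forces the density to vanish. For smaller $\theta$ they cover a disc of radius $(\ell/2)\tan\theta$, which gives the bound. ∎

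Full proofs of all theorems are in Appendix A.

## 5 Learning under LCF with Hidden Effort

We first show that the constant $\pi/2$ in Theorem 4.2 cannot be lowered.

**Theorem 5.1 (Perfect LCF below the threshold).** *Let $b>0$, $0<\delta<1$ and $0\le\theta<\pi/2$. Suppose that $\mathbb E\eta^{-1-\delta}$ and $\mathbb E\eta^{b+\delta}$ are finite, and that for some $c_0>0$,*

$$|M(s)|\ge c_0e^{-\theta|\operatorname{Im}s|}\qquad(-1-\delta\le\operatorname{Re}s\le b+\delta).$$

*Then $\eta$ is equalizable, and $\Xi_0,\Xi_1$ can be given densities of order $(1+|y|)^{-1-b}$.*

*Proof sketch.* A density that is holomorphic in sectors wider than $\theta$ can be deconvolved by $\eta$, although the result may change sign. We construct one whose deconvolution is positive and stays positive under a small translation. Rescaling turns that translation into the constant $1$ in (1). ∎

This argument fails when $M$ has zeros in the strip. A bounded effort can produce infinitely many such zeros, and each imposes a constraint at both centers. The next theorem shows that all these constraints can be met.

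**Theorem 5.2 (Perfect LCF for every bounded effort).** *Suppose $\eta$ takes values in a compact subset of $(0,\infty)$. Then $\eta$ is equalizable. For every even $N\ge2$, the variables $\Xi_0,\Xi_1$ can be given continuous densities of order $(1+|y|)^{-N}$.*

*Proof sketch.* We represent errors as superpositions of poles in the upper half-plane. Up to a signed scale mixture about a center, a pole can be moved along the ray from that center. Alternating between the two centers gives a compact operator, so small errors admit small exact corrections. We then construct an approximate solution of width $R$, with error $O(R^{-2})$ and positivity margin of order $R^{-1}$. For large $R$, the corrected solution is still positive. ∎

These theorems give the following procedure. The seeds have finite variance if $b>2$ or $N\ge4$.

> **Algorithm 1: A predictor with perfect LCF under hidden effort**
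>
> **Input:** training data, the causal model, and an equalizable effort distribution.
> 1. Fix a solution $(\Xi_0,\Xi_1)$ of (1).
> 2. Fit $h_0,h_1$ in (3) to the data, subject to $v_a^{\mathrm T}\nabla h_a=0$.
> 3. For each individual, recover $u$, draw a seed, and deploy (3).

## 6 Examples

### 6.1 Standard effort distributions

Table 1 follows from Theorems 4.2, 5.1 and 5.2 and Stirling's formula. Rescaling $\eta$ does not affect equalizability, so only the shape $\kappa$ is shown.

**Table 1.** When a noise-blind predictor with perfect LCF exists.

| Effort | $M(s)$ | Decay rate | Perfect LCF |
|---|---|---|---|
| Compact support in $(0,\infty)$ | entire | not needed | always |
| Pareto | $\kappa/(\kappa-s)$ | $0$ | always |
| Weibull | $\Gamma(1+s/\kappa)$ | $\pi/(2\kappa)$ | iff $\kappa>1$ |
| Log-logistic | $(\pi s/\kappa)/\sin(\pi s/\kappa)$ | $\pi/\kappa$ | iff $\kappa>2$ |
| Gamma | $\Gamma(\kappa+s)/\Gamma(\kappa)$ | $\pi/2$ | never |
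| Log-normal | $e^{\sigma^2s^2/2}$ | $\infty$ | never |

Both outcomes are weakly dense among effort distributions. Truncating any effort to a compact subset of $(0,\infty)$ makes it equalizable. Multiplying any effort by an independent log-normal factor, however concentrated, makes it non-equalizable.

### 6.2 The synthetic model of Zuo et al.

In the synthetic experiment of Zuo et al., $U_Y\in[0,1]$, $\gamma\approx0.608$ and $\Delta\approx1.296$. Their predictor attains perfect LCF there with $\eta=10$. Case (ii) of Theorem 4.2 applies to this model. If $\eta$ is instead gamma or log-normal with mean $10$ and any positive variance, then *no* predictor satisfies LCF, even one given the true $U_Y$.

### 6.3 The cost near the threshold

**Theorem 6.1 (Tight dispersion bound).** *Let $\gamma=0$ and $\Pr(\eta>y)=(1+y^\kappa)^{-1}$ for $y>0$, with $2<\kappa<4$. Fix $u$ with $\Delta(u)\ne0$. Among predictors satisfying LCF at $u$, the infimum of the conditional interquartile range of $Y'$ lies between*

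$$c_1|\Delta(u)|\tan(\pi/\kappa)\quad\text{and}\quad|\Delta(u)|\tan(\pi/\kappa),$$

*where $c_1>0$ is an absolute constant.*

The necessary dispersion therefore grows like $|\Delta|/(\kappa-2)$ as $\kappa\downarrow2$, although the interquartile range of $\eta$ stays bounded.

## 7 Conclusion

This work examined how perfect LCF depends on the assumption of a common known effort. With randomization, perfect LCF survives arbitrary bounded heterogeneity. It fails under arbitrarily small gamma or log-normal heterogeneity, and among regular distributions the boundary is the decay rate $\pi/2$.

The results concern exact LCF and do not exclude approximate versions. The constructions use incentives of both signs and are not optimized for accuracy, and the proof of Theorem 5.2 gives no explicit constants. Effort distributions outside the hypotheses of Theorems 4.2, 5.1 and 5.2 remain unclassified in general.

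## A Proofs

Throughout, $D_\lambda f(y)=\lambda^{-1}f(y/\lambda)$, and $C$ denotes a constant that may change from line to line.

### A.1 Proof of Theorem 4.1

Suppose a noise-blind predictor satisfies LCF at $u$ with $\Delta=\Delta(u)\neq0$. In (2), $\eta Z_a$ is conditionally independent of $U_Y$. Cancel the characteristic function of $\gamma U_Y$ on the dense set where it is nonzero. By continuity,

$$\eta Z_0\overset d=\Delta+\eta Z_1. \tag{5}$$

Dividing by $\Delta$ gives (1).

Conversely, differentiating (3) gives $Z_a=\Delta(u)\Xi_a$. After subtracting the common independent term $\mu_0(u)+\gamma U_Y$, the two future statuses are $\Delta\eta\Xi_0$ and $\Delta(1+\eta\Xi_1)$. These have the same distribution.

For the deterministic case, symmetry about $\bar\eta$ allows the constants $\Xi_0=-\Xi_1=1/(2\bar\eta)$. Now suppose (5) holds with constants $Z_a$ and with $\eta$ not constant. Both constants are then nonzero, so $\eta\overset d=\lambda\eta+\lambda'$ with $\lambda,\lambda'\ne0$. If $|\lambda|\ne1$, iterating this map or its inverse shows that $\eta$ is constant. The case $\lambda=1$ is impossible. Hence $\lambda=-1$, and $\eta$ is symmetric. ∎

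### A.2 Proof of Theorem 4.2

Relabel the groups so that $\Delta(u)>0$. It suffices to prove the conclusions for a common distribution

$$B_0+\eta Z_0\overset d=B_1+\eta Z_1,\qquad B_0\le0,\quad B_1\ge\ell,$$

where each pair $(B_a,Z_a)$ is independent of $\eta$. Case (ii) has this form after a translation. In case (i) we use (5), and note that adding independent noise preserves an upper bound on a density.

By (4) and Fourier inversion, the density $\rho$ of $\log\eta$ extends holomorphically to $|\operatorname{Im}x|<\theta$. It satisfies $|\rho(x)|\le K'(\theta-|\operatorname{Im}x|)^{-m-1}$, where $K'$ depends only on $K$ and $m$.

On $(0,\infty)$ the common distribution has density

$$p(z)=\mathbb E\left[\frac{\rho(\log(z-B_0)-\log Z_0)}{z-B_0}\,;\ Z_0>0\right].$$

In the sector $|\arg z|<\theta$ we have $|z-B_0|\ge|z|$ and $|\arg(z-B_0)|\le|\arg z|$. The formula therefore defines a holomorphic function in this sector, with

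$$|p(z)|\le K'|z|^{-1}(\theta-|\arg z|)^{-m-1}. \tag{6}$$

The second representation likewise gives a density on $(-\infty,\ell)$. It is holomorphic in $|\arg(\ell-z)|<\theta$ and satisfies (6) with $\ell-z$ in place of $z$ on the right. The two functions agree on $(0,\ell)$, hence on the convex intersection of the sectors. Together they define one holomorphic function $p$, whose restriction to $\mathbb R$ is the common density.

Let $\ell/2\le r<(\ell/2)\tan\theta$, with $\tan(\pi/2)=\infty$. The two sectors cover the closed disc $|z-\ell/2|\le r$. For $z=\ell/2+x+iy$ on its boundary with $x>0$,

$$|z|\sin(\theta-|\arg z|)=(\ell/2+x)\sin\theta-|y|\cos\theta\ge x/\sqrt2.$$

Since $|z|\le2r$, (6) gives $|p(z)|\le K'(2r)^m(\sqrt2/|x|)^{m+1}$. By symmetry the same bound holds for $x<0$.

On this circle, $|1+(z-\ell/2)^2/r^2|=2|x|/r$. The maximum principle therefore gives

$$\left|\big(1+(z-\ell/2)^2/r^2\big)^{m+1}p(z)\right|\le K_1/r$$

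throughout the disc. Thus $p\le K_1/r$ on the real diameter. On the rest of $\mathbb R$ the same bound follows from (6) and its counterpart, after enlarging $K_1$.

Now let $r\uparrow(\ell/2)\tan\theta$. If $\theta=\pi/2$ we obtain $p=0$, a contradiction. Otherwise we obtain the stated bound. ∎

### A.3 Proof of Theorem 5.1

Let $Tf=\mathbb E D_\eta f$. If $f$ is the density of a variable $Z$ independent of $\eta$, then $Tf$ is the density of $\eta Z$. Put $q(y)=(1+y^2)^{-(1+b)/2}$. Fix $\alpha\in(\theta,\pi/2)$ and let $\tau_0=\frac12\cos\alpha$.

**Signed deconvolution.** For complex $|\tau|\le\tau_0$, the function $z\mapsto q(\pm z+\tau)$ is holomorphic near the closed sector $|\arg z|\le\alpha$, including its vertex. At infinity it equals $z^{-1-b}$ times a convergent power series in $1/z$. With $\vartheta=z\,d/dz$, we therefore have

$$\vartheta(\vartheta+1+b)\,q(\pm z+\tau)=O\big(\min(|z|,|z|^{-2-b})\big)$$

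in the sector, uniformly in $\tau$.

Let $Q^\pm_\tau(s)=\int_0^\infty y^sq(\pm y+\tau)\,dy$ for $-1<\operatorname{Re}s<b$. The corresponding transform of the last display is $(s+1)(s-b)Q_\tau^\pm(s)$, which is therefore holomorphic in $-2<\operatorname{Re}s<b+1$. Rotating the ray of integration through $\pm\alpha$ shows that it is $O(e^{-\alpha|\operatorname{Im}s|})$ on $-1-\delta\le\operatorname{Re}s\le b+\delta$.

For $y>0$ define

$$r_\tau(\pm y)=\frac1{2\pi i}\int_{\operatorname{Re}s=0}\frac{Q_\tau^\pm(s)}{M(s)}\,y^{-s-1}\,ds.$$

By Fubini's theorem and Mellin inversion, $Tr_\tau=q(\cdot+\tau)$. The function $r_\tau$ is real when $\tau$ is real.

Move the contour to $\operatorname{Re}s=-1-\delta$ when $y\le1$, and to $\operatorname{Re}s=b+\delta$ when $y>1$. We cross at most one simple pole, at $-1$ or at $b$ respectively. Hence $|r_\tau|\le Cq$. Since $r_\tau(y)$ is holomorphic in $\tau$, the Schwarz lemma also gives $|r_\tau-r_0|\le C|\tau|q$.

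**Positivity.** For $0<\varepsilon<1$ and real $|\tau|\le\varepsilon\tau_0$, put

$$p=\mathbb E[D_\eta q;\ \eta\ge\varepsilon],\qquad f_\tau=\mathbb E[D_\eta r_{\tau/\eta};\ \eta\ge\varepsilon].$$

Since $T$ commutes with dilations, $Tf_\tau=p(\cdot+\tau)$. Using $q=\mathbb ED_\eta r_0$ and $D_\lambda q\le\max(\lambda^{-1},\lambda^b)q$, we get

$$|f_\tau-q|\le C\big(\mathbb E[\eta^{-1};\eta<\varepsilon]+|\tau|/\varepsilon\big)\,q.$$

Choose $\varepsilon$ and then $\tau>0$ so that $f_0$ and $f_\tau$ lie between $q/2$ and $3q/2$. Both have integral $\int p$. After normalization they are the densities of variables $Z_0,Z_1$ with $\eta Z_0\overset d=\tau+\eta Z_1$. Dividing by $\tau$ proves the theorem. ∎

### A.4 Proof of Theorem 5.2

Assume $|\log\eta|\le D$ with $D>0$, and fix an even $N\ge2$. Let $\mathcal V$ be the Banach space of continuous functions $r:\mathbb R\to\mathbb C$ with

$$\|r\|=\sup_y(1+|y|)^N|r(y)|<\infty.$$

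For a center $c\in\{0,1\}$ put

$$T_cr(y)=\mathbb E\big[\eta^{-1}r\big(c+(y-c)/\eta\big)\big].$$

These operators are bounded on $\mathcal V$ and preserve integrals. It suffices to find $r_0,r_1\in\mathcal V$, each bounded below by a positive multiple of $(1+|y|)^{-N}$, such that $T_0r_0=T_1r_1$. After normalization, they are the densities of $\Xi_0$ and $1+\Xi_1$.

We use two classical results.

- **(F1)** (Hadamard; Stein and Shakarchi, 2003, Chapter 5.) Let $\Phi$ be entire of order at most one, with $\Phi(0)\ne0$ and zeros $s_j$. Then $\sum|s_j|^{-2}<\infty$, and $|\Phi(s)|\ge\exp(-C-C|s|^{3/2})$ outside the discs $|s-s_j|<|s_j|^{-2}$.
- **(F2)** (Ahlfors and Heins, 1949.) Let $\Phi\not\equiv0$ be bounded and holomorphic in $\operatorname{Re}s>0$. Then there is $\beta\in\mathbb R$ such that $r^{-1}\log|\Phi(re^{i\varphi})|\to\beta\cos\varphi$ as $r\to\infty$, for almost every $\varphi\in(-\pi/2,\pi/2)$.

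Let $\nu$ be the distribution of $\log\eta$ weighted by $\eta^{N-1}$. Write $\hat\phi(s)=\int e^{st}\phi(t)\,dt$, and likewise $\hat\nu(s)=M(s+N-1)$.

The discs of (F1) for $\hat\nu$ have summable radii. We can therefore fix $L>N$ such that the lines $\operatorname{Re}s=\pm L$ miss them. Fix also an integer $k>L$. Constants below may depend on all these choices.

#### Step 1: Division with a compactly supported remainder

For $\varepsilon>0$ and $h\ge1$, let

$$\Omega=\{|\operatorname{Re}s|\le L\}\cup\{|\operatorname{Im}s|\ge h,\ |\operatorname{Re}s|\le\varepsilon|\operatorname{Im}s|\}.$$

**Lemma A.1.** *Let $\phi$ be continuous and $O(e^{-k|t|})$. Suppose $\hat\phi$ extends holomorphically to a neighborhood of $\Omega$, with $|\hat\phi(s)|\le e^{-\varepsilon|\operatorname{Im}s|}$ on $\Omega$. Then $\phi=\nu*\psi+\chi$, where $\chi$ vanishes outside $[-D,D]$ and*

$$e^{L|t|}|\psi(t)|+|\chi(t)|\le\exp(C_\varepsilon h^{3/2}).$$

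*Proof.* Apply (F2) to $e^{-Ds}\hat\nu(\pm s)$. It gives $\varepsilon'\in(0,\varepsilon)$ and $h_0\ge L/\varepsilon'$ such that

$$|\hat\nu(s)|\ge e^{-\varepsilon|\operatorname{Im}s|/2}\quad\text{when }|\operatorname{Re}s|=\varepsilon'|\operatorname{Im}s|\text{ and }|\operatorname{Im}s|\ge h_0.$$

Choose $h'\in[h+h_0,\,h+h_0+C]$, as a function of $\lceil h\rceil$, such that the lines $\operatorname{Im}s=\pm h'$ miss the discs of (F1).

Let $\mathcal C_+$ be the upward contour formed by the segment $\operatorname{Re}s=L$, $|\operatorname{Im}s|\le h'$, the two rays $\operatorname{Re}s=\varepsilon'|\operatorname{Im}s|$, $|\operatorname{Im}s|\ge h'$, and the two horizontal segments joining them. Let $\mathcal C_-$ be its reflection in the imaginary axis. Using (F1) on the segments and the last bound on the rays,

$$\int_{\mathcal C_\pm}|\hat\phi/\hat\nu|\,|ds|\le\exp(C_\varepsilon h^{3/2}).$$

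Define

$$\psi(t)=\frac1{2\pi i}\int_{\mathcal C_\pm}\frac{\hat\phi(s)}{\hat\nu(s)}e^{-st}\,ds,$$

with $\mathcal C_+$ for $t\ge0$ and $\mathcal C_-$ for $t<0$. The bound on $\psi$ follows because $\pm\operatorname{Re}s\ge L$ on $\mathcal C_\pm$.

If $\pm t>D$, the convolution $\nu*\psi(t)$ involves only one contour and equals $\frac1{2\pi i}\int_{\mathcal C_\pm}\hat\phi(s)e^{-st}ds$. Deforming that contour to the imaginary axis shows that this is $\phi(t)$. Hence $\chi=\phi-\nu*\psi$ has the stated support. Its bound follows because $|\phi|\le C_\varepsilon$ by Fourier inversion. ∎

#### Step 2: Moving poles to fixed segments

For $\operatorname{Im}w>0$ put $x_c(w)=(\operatorname{Re}w-c)/\operatorname{Im}w$, so that $x_1=x_0-1/\operatorname{Im}w$. With $\delta=e^{-2D}/2$, define two open wedges in the upper half-plane:

$$W_0=\{\delta-1<x_0<1\},\qquad W_1=\{-1<x_1<1-\delta\}.$$

The wedge $W_c$ has vertex $c$ and contains the vertical direction. The reflection $w\mapsto1-\bar w$ exchanges the two wedges.

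The edge $x_0=1$ lies in $W_1$ for $1/2<\operatorname{Im}w<1/\delta$. The edge $x_0=\delta-1$ lies in $W_1$ for $\operatorname{Im}w>1/\delta$. Since $2/\delta>e^{2D}$, each edge of $W_c$ can be parametrized as $c+\omega e^t$ so that the segment $|t|\le D$ lies in $W_{1-c}$. Let $\sigma_c$ consist of these two segments, and let $\sigma$ be the disjoint union of $\sigma_0$ and $\sigma_1$.

Define

$$e_w(y)=(y-w)^{-N},\qquad J\chi=\int_\sigma\chi(w)\,e_w\,|dw|,\qquad P_{z,w}(y)=\partial_y^{N-1}\big(i(y-w)\big)^{-z}.$$

We use the principal branch, so the cut runs vertically upward from $w$. The operator $J:L^2(\sigma)\to\mathcal V$ is bounded, and $P_{1,w}$ is a fixed nonzero multiple of $e_w$. Let $\mathcal F\subset\mathcal V$ be the finite-dimensional span of the functions $(y-c-i)^{-j}$ with $c\in\{0,1\}$ and $N\le j<N+2k$.

**Lemma A.2.** *Let $\mathcal K\subset W_c$ be compact. If $w\in\mathcal K$, and $z=1$ or $\operatorname{Re}z=k+1$, then*

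$$P_{z,w}=T_cr+J\chi+f,\qquad \|r\|+\sup|\chi|+\|f\|\le\exp(C_{\mathcal K}|z|^{3/2}),$$

*with $r\in\mathcal V$ and $f\in\mathcal F$. These functions can be chosen jointly measurable in $(z,w)$ and their own variable.*

*Proof.* Put

$$F(\zeta)=\big(i(\zeta-w)\big)^{-z}-\sum_{j=1}^{2k}\beta_j(\zeta-c-i)^{-j}.$$

Choose $\beta_1,\dots,\beta_k$ so that $F=O(|\zeta|^{-k-1})$ at infinity. They are zero unless $z=1$. The remaining terms range over all quotients of a polynomial of degree less than $k$ by $(\zeta-c-i)^{2k}$. We can therefore choose them so that $F$ vanishes to order $k$ at $c$.

Cauchy's estimates give $|\beta_j|\le e^{C|z|}$. On either edge of $W_c$ we then have

$$|F(c+\omega x)|\le e^{C|z|}\min(x^k,x^{-k-1}).$$

Thus $\phi(t)=\omega e^tF(c+\omega e^t)$ is $O(e^{-k|t|})$, and $|\hat\phi|\le e^{C|z|}$ on $|\operatorname{Re}s|\le L$.

We next continue $\hat\phi(s)=\omega\int_0^\infty F(c+\omega x)x^s\,dx$ beyond this strip. Each term of $F(c+\omega x)$ is a constant of size at most $e^{C|z|}$ times $(1+x/v)^{-z'}$. Here $z'\in\{z,1,\dots,2k\}$, and $v$ equals $(c-w)/\omega$ or $-i/\omega$. In particular, $v$ stays in a compact subset of $\mathbb C\setminus(-\infty,0]$.

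For $-1<\operatorname{Re}s<0$, Euler's beta integral and the reflection formula give

$$\int_0^\infty(1+x/v)^{-z'}x^s\,dx=-\frac{\pi\,v^{s+1}}{\Gamma(z')\sin\pi s}\cdot\frac{\Gamma(z'-1-s)}{\Gamma(-s)}.$$

Take $h=4(|z|+2k)$. In the region $|\operatorname{Im}s|\ge\max(h,|\operatorname{Re}s|)$ the right side is holomorphic. Its first factor is at most

$$\exp\big(C|z|+C|\operatorname{Re}s|-\varepsilon_0|\operatorname{Im}s|\big)$$

for some $\varepsilon_0>0$ depending on $\mathcal K$. On the segment from $-s$ to $z'-1-s$ we have $\Gamma'/\Gamma=O(\log|s|)$. So, for any $\varepsilon>0$, the second factor is at most

$$\exp(C|z|\log|s|)\le\exp\big(\varepsilon|\operatorname{Im}s|+C_\varepsilon|z|^{3/2}\big).$$

Fix $\varepsilon$ small in terms of $\mathcal K$. Together with the bound in the strip, these estimates give

$$|\hat\phi(s)|\le\exp\big(C|z|^{3/2}-\varepsilon|\operatorname{Im}s|\big)\quad\text{on }\Omega.$$

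Lemma A.1 now gives $\phi=\nu*\psi+\chi$, with bounds $\exp(C|z|^{3/2})$.

Write $I[\phi]=\int\phi(t)\,e_{c+\omega e^t}\,dt$. Since $\|e_{c+\omega e^t}\|\le Ce^{N|t|}$ and $L>N$, the integrals $I[\phi]$ and $I[\psi]$ converge in $\mathcal V$. Direct substitution gives

$$T_ce_{c+\omega e^t}=\mathbb E\big[\eta^{N-1}e_{c+\eta\omega e^t}\big].$$

Consequently $T_cI[\psi]=I[\nu*\psi]$, and so $I[\phi]=T_cI[\psi]+I[\chi]$. The last term is $J$ applied to a function on $\sigma_c$ with the required bound.

All singularities of $F$ lie inside $W_c$, and $F$ vanishes at infinity. Apply Cauchy's formula to the exterior of $W_c$ and differentiate $N-1$ times. For real $y\ne c$, this expresses $F^{(N-1)}(y)$ as a fixed linear combination of the values $I[\phi](y)$ for the two edges. By continuity, the identity also holds at $y=c$. Finally, $P_{z,w}-F^{(N-1)}\in\mathcal F$. Measurability follows from the explicit formulas. ∎

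#### Step 3: Small errors have small corrections

Let $\mathcal R=\{T_0r_0+T_1r_1:\ r_0,r_1\in\mathcal V\text{ real}\}$. On the real Banach space $\mathcal B=\mathcal V\times L^2(\sigma)\times\mathcal F$, define the bounded map

$$\Theta(r,\chi,f)=\operatorname{Re}(T_0r+J\chi+f).$$

**Lemma A.3.** *There is a constant $C$ with the following property. If $\xi\in\mathcal B$ and $\Theta\xi\in\mathcal R$, then $\Theta\xi=T_0r_0+T_1r_1$ for some real $r_0,r_1\in\mathcal V$ with $\|r_0\|+\|r_1\|\le C\|\xi\|$.*

*Proof.* For $w\in\sigma_{1-c}\subset W_c$, Lemma A.2 with $z=1$ gives $e_w=T_cr_w+J\chi_w+f_w$, with bounds uniform in $w$. Integrating against $\chi\in L^2(\sigma)$ yields

$$J(\chi-\Lambda\chi)\in T_0\mathcal V+T_1\mathcal V+\mathcal F,\qquad\text{where }\Lambda\chi=\int_\sigma\chi(w)\,\chi_w\,|dw|.$$

The operator $\Lambda$ has a bounded kernel, so it is compact on $L^2(\sigma)$. The range of $\mathrm{Id}-\Lambda$ therefore has finite codimension. It follows that $\Theta(\mathcal B)$ lies in the sum of $\mathcal R$ and a finite-dimensional space. Thus $\mathcal B'=\Theta^{-1}(\mathcal R)$ has finite codimension in $\mathcal B$.

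Now $\mathcal B'$ is the image, under the first projection, of the Banach space

$$\{(\xi,r_0,r_1):\ r_0,r_1\in\mathcal V\text{ real},\ \Theta\xi=T_0r_0+T_1r_1\}.$$

A bounded operator between Banach spaces whose range has finite codimension has closed range. The open mapping theorem then gives $C$. ∎

#### Step 4: A positive approximate solution

Let $q(y)=(1+y^2)^{-N/2}$. By partial fractions, $q=\operatorname{Re}f_*$ on $\mathbb R$, where $f_*$ is a linear combination of the functions $(1+iy)^{-j}$ with $1\le j\le N/2$.

Put $f=\mathbb ED_Vf_*$, where $\log V$ is standard normal. All positive and negative moments of $V$ are finite. Hence

$$|f^{(j)}(\zeta)|\le C_j(1+|\zeta|)^{-1-j}\qquad(\operatorname{Im}\zeta\le0).$$

On $\mathbb R$ we also have $\operatorname{Re}f\ge q/C$ and $|\operatorname{Re}f^{(j)}|\le C_jq$.

Set $n=N+k+1$ and $H=4e^{nD}$. For $R\ge1$ let $f_R=D_Rf$, and define

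$$q_R(y)=\operatorname{Re}\sum_{l=1}^N(-1)^{l-1}\binom Nl f_R(y-ilH).$$

From now on, constants do not depend on $R$. The function $\operatorname{Re}f_R-q_R$ is the real part of an $N$-th finite difference of $f_R$ with step $-iH$. Its $j$-th derivative is therefore at most $C_jR^{-N-j}D_Rq$ in absolute value. For large $R$ we obtain

$$q_R\ge D_Rq/C,\qquad |q_R^{(j)}|\le CR^{-j}D_Rq\quad(0\le j\le n). \tag{7}$$

Define the commuting operators $S_jr=\mathbb E[\eta^jD_\eta r]$. They satisfy $S_0=T_0$ and $\partial^jS_j=S_0\partial^j$. Let $\Pi_j$ be the product of $S_0,\dots,S_{n-1}$ with $S_j$ omitted. Then $p=S_0\cdots S_{n-1}q_R$ satisfies

$$p^{(j)}=T_0\,\partial^j\Pi_jq_R\qquad(0\le j<n).$$

Define real functions $Q_0,Q_1\in\mathcal V$ by

$$Q_0=\Pi_0q_R,\qquad Q_1(y+1)=\sum_{j=0}^{n-1}\frac{\partial^j\Pi_jq_R(y)}{j!}.$$

By (7) and the boundedness of $\log\eta$, the term $j=0$ is at least $D_Rq/C$, and the other terms are $O(R^{-1}D_Rq)$. Hence, for large $R$,

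$$Q_c(y)\ge C^{-1}R^{-1}(1+|y|)^{-N}\qquad(c=0,1). \tag{8}$$

We have $T_0Q_0=p$ and $T_1Q_1(y+1)=\sum_{j<n}p^{(j)}(y)/j!$. By Taylor's formula, the error $\mathcal E=T_0Q_0-T_1Q_1\in\mathcal R$ is

$$\mathcal E(y)=\int_0^1\frac{x^{n-1}}{(n-1)!}\,p^{(n)}(y-x)\,dx.$$

#### Step 5: Correcting the error

Expand $p$ and $q_R$ in the last formula. This shows that $\mathcal E$ is the real part of an integral of the functions

$$f_{\lambda R}^{(n)}(y-w),\qquad w=x+i\lambda lH,\quad x\in[0,1],\quad|\log\lambda|\le nD,\quad1\le l\le N,$$

against a finite signed measure that does not depend on $R$. These points $w$ satisfy $0\le x_0(w)\le1/4$ and lie in a fixed compact subset of $W_0$.

The derivative $f_*^{(k+2)}$ is a linear combination of the functions $(1+i\zeta)^{-j}$ with $j\ge k+3$. For $\operatorname{Im}\zeta<0$, Mellin inversion of the beta integral gives

$$(1+i\zeta)^{-j}=\frac1{2\pi i}\int_{\operatorname{Re}z=k+1}\frac{\Gamma(z)\Gamma(j-z)}{\Gamma(j)}(i\zeta)^{-z}\,dz.$$

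Passing from $f_*^{(k+2)}$ to $f^{(k+2)}$ multiplies the integrand by $\mathbb EV^{z-k-3}=e^{(z-k-3)^2/2}$. Rescaling and differentiating $N-1$ more times, we get

$$f_{\lambda R}^{(n)}(y-w)=\int_{\operatorname{Re}z=k+1}G(z)\,(\lambda R)^{z-k-3}\,P_{z,w}(y)\,dz,\qquad|G(z)|\le Ce^{-|\operatorname{Im}z|^2/2}.$$

On this line $|R^{z-k-3}|=R^{-2}$. The Gaussian decay of $G$ dominates the factor $\exp(C|z|^{3/2})$ of Lemma A.2. Integrating the decompositions of that lemma therefore gives $\mathcal E=\Theta\xi$ with $\|\xi\|\le CR^{-2}$.

Since $\mathcal E\in\mathcal R$, Lemma A.3 gives real $r_0,r_1$ with $\mathcal E=T_0r_0+T_1r_1$ and $\|r_0\|+\|r_1\|\le CR^{-2}$. Thus

$$T_0(Q_0-r_0)=T_1(Q_1+r_1).$$

By (8), for large $R$ both $Q_0-r_0$ and $Q_1+r_1$ are bounded below by a positive multiple of $(1+|y|)^{-N}$. This proves the theorem. ∎

### A.5 Proof of Theorem 6.1

Let $\theta=\pi/\kappa\in(\pi/4,\pi/2)$.

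**Lower bound.** We have

$$M(it)=\frac{\theta t}{\sinh\theta t}\le(1+2\theta|t|)e^{-\theta|t|}.$$

So (4) holds with $K=\pi$ and $m=1$. Case (ii) of Theorem 4.2 bounds the density of $Y'$ by $K_1/(|\Delta|\tan\theta)$, with $K_1$ absolute. An interval of probability $1/2$ must therefore have length at least $|\Delta|\tan\theta/(2K_1)$.

**Upper bound.** For $\operatorname{Im}w>0$, let $\mathrm{Cau}(w)$ be the Cauchy distribution with location $\operatorname{Re}w$ and scale $\operatorname{Im}w$. This is harmonic measure of the upper half-plane at $w$. If $Z\sim\mathrm{Cau}(w)$, it follows that

$$\mathbb E[Z^{it};Z>0]=|w|^{it}\,\frac{\sinh((\pi-\arg w)t)}{\sinh\pi t},\qquad \mathbb E[|Z|^{it};Z<0]=|w|^{it}\,\frac{\sinh(t\arg w)}{\sinh\pi t}.$$

Indeed, the right sides are bounded harmonic functions of $w$ with the required boundary values.

Suppose $\theta<\arg w<\pi-\theta$. Draw $\Phi$ uniformly from $[-\theta,\theta]$, and then draw $\Xi^{(w)}\sim\mathrm{Cau}(we^{i\Phi})$. Averaging over $\Phi$ multiplies both displayed transforms by $\sinh(\theta t)/(\theta t)=1/M(it)$. Therefore $\eta\,\Xi^{(w)}\sim\mathrm{Cau}(w)$.

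Take $w=\frac12+ih$ with $h>\frac12\tan\theta$. Both $w$ and $w-1$ have arguments in $(\theta,\pi-\theta)$. Hence $\Xi_0=\Xi^{(w)}$ and $\Xi_1=\Xi^{(w-1)}$ solve (1), with common distribution $\mathrm{Cau}(w)$.

Under predictor (3), the conditional interquartile range of $Y'$ is then $2h|\Delta(u)|$. Letting $h\downarrow\frac12\tan\theta$ completes the proof. ∎
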